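# Online Robust Monte-Carlo Planning with Exponentially Small Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) can be protected against simulator error by replacing expectations with worst cases over ambiguity sets. Dam et al. (2025) proved that after $n$ trajectories the expected root estimate of such a planner is within $O(n^{-1/2})$ of the robust value. We give a planner that improves this to $O(e^{-cn})$. The result covers total variation, Wasserstein, chi-squared and Kullback–Leibler ambiguity, in both transitions and finitely valued rewards. It holds on every finite tree, including trees with tied actions or non-differentiable backups. The estimate has sub-Gaussian fluctuations of order $n^{-1/2}$, with explicit gap-free constants for the first three families. We also show that no planner achieves super-exponentially small bias on every instance.

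## 1 Introduction

MCTS plans by simulating trajectories from the current state, so its decisions inherit the errors of the simulator. Robust Markov decision processes (Iyengar, 2005; Nilim and El Ghaoui, 2005) guard against these errors by optimizing against a set of models. Dam et al. (2025) combined the two in Robust-Power-UCT. Their main result, Theorem 3, states that after $n$ trajectories

$$\bigl|\mathbb E[\widehat V_n(s_0)]-\widetilde V(s_0)\bigr|\le O(n^{-1/2}),\tag{1}$$

where $\widetilde V$ is the robust value of the depth-$H$ tree. They regard the rate as order-optimal and leave open how its constant depends on the problem.

The left side of (1) is a bias, the part of the error that survives when independent searches are averaged. It is hard to remove because robust backups are neither linear nor smooth. If the successor has value 1 with probability $t$ and value 0 otherwise, the total variation backup is $(t-\rho)_+$. Its plug-in estimate has bias of order $n^{-1/2}$ at $t=\rho$. The chi-squared backup contains a standard deviation of the successor values, which has a conical singularity where those values tie. In a tree these operations are nested.

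> *How fast can the expected root estimate of robust MCTS converge? Can the best rate be reached on every instance without losing concentration?*

We write each backup as a polynomial in the estimated law, the child values, and a bounded coefficient computed from independent data. On every instance, either this coefficient depends analytically on the model, or its value is irrelevant. The planner never has to decide which case holds.

**Contributions.**

- **Exponential convergence.** We replace the right side of (1) by $Ce^{-cn}$, with no gap or smoothness assumption (Theorem 2).
- **Explicit concentration.** The same estimate has sub-Gaussian tails. For total variation, Wasserstein and chi-squared sets, we give the dependence on actions, successors, depth and radius (Theorem 1).
- **Lower bounds.** Exponential decay is the best possible, finitely valued rewards cannot be replaced by arbitrary ones, and the growth with depth in Theorem 1 cannot be reduced in general (Theorem 3).

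## 2 Related Works

**MCTS for non-robust RL.** The bias criterion goes back to Kocsis and Szepesvári (2006). Shah et al. (2020) and Dam et al. (2024) obtain $O(n^{-1/2})$, and Tran et al. (2026) extend this rate to search graphs and tied actions. Feldman and Domshlak (2014) separate exploration from estimation, as we do, and obtain exponentially small simple regret. Luong et al. (2026) prove exponential tails at a fixed tolerance. Neither kind of guarantee implies a bias below $n^{-1/2}$.

**Search-based planning for robust RL.** The closest work is Dam et al. (2025). Shazman et al. (2025) analyze robust sparse sampling, and Massas and Indelman (2026) give deterministic certificates computed from nominal transition probabilities. Lu et al. (2024) and He et al. (2025) show that online robust learning is hard when the adversary can amplify rare transitions. Theorem 3(iii) uses that mechanism.

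**Bias reduction.** Selecting a maximizer with one sample and evaluating it with another is the double estimator of van Hasselt (2010). Multilevel estimators (Blanchet and Glynn, 2015; Liu et al., 2022) remove bias using an unbounded random number of samples. For smooth functionals at a fixed sample size, see Jiao and Han (2020) and Schäfer (2024). Our auxiliary Lemma 4 adapts the imaginary-noise device of Stefanski (1989), using weights with the moments of the singleton umbra (Di Nardo and Senato, 2006). We claim no novelty for the smooth case. Our contribution concerns nested backups and their singular points.

## 3 Preliminaries

Let $I$ be a finite set and $\Delta(I)$ its probability simplex. For complex vectors, $q\cdot v=\sum_i q_iv_i$, without conjugation. If $u$ vanishes off the support of $p\in\Delta(I)$, put $|u|_p=\max_{i:p_i>0}|u_i|/p_i$.

**Ambiguity Sets.** For $v\in[0,1]^I$ define

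$$\mathcal P(p)=\{q\in\Delta(I):D(q,p)\le\rho\},\qquad \sigma(p,v)=\min_{q\in\mathcal P(p)}q\cdot v .$$

We allow three types of $D$, all jointly convex.

- **Transport** ($\rho\ge0$). $D$ is the least cost of moving $p$ to $q$, for known costs $c_{ij}\ge0$ with $c_{ii}=0$. This includes total variation, where $c_{ij}=\mathbf 1\{i\ne j\}$, and Wasserstein balls of any finite order.
- **Chi-squared** ($\rho>0$). $D(q,p)=\sum_i q_i^2/p_i-1$.
- **Kullback–Leibler (KL)** ($\rho>0$). $D(q,p)=\sum_i q_i\log(q_i/p_i)$.

For the last two types, $q$ and all sums are restricted to the support of $p$. The type and radius may differ between rewards and transitions.

## 4 Main Problem Formulation

**MCTS in a Robust MDP.** There are $A\ge2$ actions and a discount $\gamma\in(0,1)$. Rewards are scaled to lie in $[0,1-\gamma]$. Nodes are histories of length at most $H\ge1$ starting from $s_0$.

At an internal node $s$, action $a$ produces a reward with law $\nu_{s,a}$ and, independently, a child with law $p_{s,a}$. At a leaf $s$, a rollout returns a sample from an arbitrary law on $[0,1]$ with mean $\widetilde V(s)$. The planner observes these laws only through $n$ trajectories from the root.

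**Assumption 1.** Each $(s,a)$ has at most $S$ children, all of positive probability, and the adversary redistributes mass among them. Rewards, nominal or perturbed, lie in a known finite set, listed as a vector $r$.

Dam et al. use the first condition in the proof of their Lemma 17. Their algorithm imposes the second by binning, although that lemma is stated for general reward laws. Theorem 3(ii) shows that the restriction matters. We do not assume that optimal actions are unique.

**Recursive Values.** With $\widetilde V$ also denoting the vector of child values,

$$\widetilde Q(s,a)=\sigma(\nu_{s,a},r)+\gamma\,\sigma(p_{s,a},\widetilde V),\qquad \widetilde V(s)=\max_a\widetilde Q(s,a).\tag{2}$$

All values lie in $[0,1]$.

**Problem Parameters.** Let $p_{\min}$ be the least positive entry of any $p_{s,a}$ or $\nu_{s,a}$, and put

$$\Lambda=\frac{A}{p_{\min}},\qquad \kappa=\max_{s,a}\ \max_{q\in\mathcal P(p_{s,a})}\sum_i\frac{q_i}{\sqrt{p_{s,a}(i)}} .$$

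Always $1\le\kappa\le p_{\min}^{-1/2}$. By Cauchy–Schwarz, $\kappa\le\sqrt{S(1+\rho)}$ for chi-squared sets and $\kappa\le\sqrt S+\rho/\sqrt{p_{\min}}$ for total variation. The planner needs neither $p_{\min}$ nor $\kappa$.

## 5 Algorithm Description

**Weighted Means.** Let $\zeta=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then

$$\mathbb E\zeta=1,\qquad \mathbb E\zeta^k=0\quad(k\ge2).\tag{3}$$

The *weighted mean* of $X_1,\dots,X_m$ is $\sum_j\zeta_jX_j/\sum_j\zeta_j$, with fresh independent copies $\zeta_j$. Applied to indicator vectors of outcomes, it gives a *weighted law*, a complex vector whose entries sum to one.

**Algorithm 1: Robust-Split-MCTS.** Put $n_0=\lfloor n/5\rfloor$.

1. **Search.** Run $n_0$ trajectories with uniformly random actions. Let $m(s,a)$, and $m(s)$ for leaves, be their visit counts. Run $n_0$ more with any selection rule, for example a polynomial exploration bonus.
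2. **Pilot.** Insert the empirical laws $\hat\nu,\hat p$ and leaf means from the search into (2). This gives values $\bar Q,\bar V$ and greedy actions $\hat a(s)$.
3. **Evaluation.** Run $3n_0$ trajectories following $\hat a$, and store the outcomes at each node in order.
4. **Output.** Compute $Z=\mathrm{Eval}(s_0)$. Return $\hat a(s_0)$ and $\widehat V_n(s_0)=\operatorname{Re}(Z)\,\mathbf 1\{|Z|\le2\}$.

At a leaf, $\mathrm{Eval}(s)$ returns the weighted mean of the next $m(s)$ unused stored rollouts. At an internal node, with $a=\hat a(s)$, it does the following.

- It forms weighted laws $u,u'$ from the next two unused blocks of $m(s,a)$ stored rewards. It forms $w,w'$ in the same way from stored successors.
- It calls $\mathrm{Eval}$ twice on every child, obtaining vectors $z,z'$.
- It returns $B(\hat\nu_{s,a},r;\,u,r;\,u',r)+\gamma B(\hat p_{s,a},\bar V;\,w,z;\,w',z')$.

The pilot drops unseen children and assigns value 0 where it has no data. A call that lacks data, or meets an outcome unseen in the search, returns $\bar V(s)$. Every other call consumes a stored sample, so there are $O(nH)$ backups.

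**Value Backup.** In $B(\hat p,\hat v;w,z;w',z')$, the real *pilot* $(\hat p,\hat v)$ selects a *pattern* $\tau$ from a finite list, with ties broken by a fixed rule. The pair $(w',z')$ supplies a coefficient $\xi$. The output is a polynomial $\Phi_\tau(\xi;w,z)$.

*Transport.* Solve the linear program

$$\min\sum_{i,j}\pi_{ij}\hat v_j\quad\text{subject to}\quad\sum_j\pi_{ij}=\hat p_i,\quad\sum_{i,j}c_{ij}\pi_{ij}+b=\rho,\quad\pi,b\ge0 .$$

Let $\tau$ be a basis that is primal and dual feasible. Let $q_\tau(w,z)$ be the second marginal of the basic solution with right-hand side $(w,\rho)$. It is affine in $w$ and does not depend on $z$. Put $\hat q=q_\tau(\hat p,\hat v)$.

*Chi-squared.* Let $\hat q$ attain $\sigma(\hat p,\hat v)$. Choose it to be $\hat p$ conditioned on the minimizers of $\hat v$ whenever that law is feasible. Let $\tau$ be the support of $\hat q$. Define

$$P=\sum_{i\in\tau}w_i,\qquad \bar z=\sum_{i\in\tau}\frac{w_i}{P}z_i,\qquad \Sigma=\sum_{i\in\tau}\frac{w_i}{P}(z_i-\bar z)^2,$$

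$$q_\tau(w,z)_i=\mathbf 1\{i\in\tau\}\,\frac{w_i}{P}\left(1-(z_i-\bar z)\sqrt{\frac{(1+\rho)P-1}{\Sigma}}\right).\tag{4}$$

Square roots and logarithms are principal.

For both types, put $\theta=H^{-1}\min_{i:\hat p_i>0}\sqrt{\hat p_i}$. Take $\xi=q_\tau(w',z')$ if this is defined and satisfies

$$\|\xi-\hat q\|_1\le\theta,\qquad |(\xi-\hat q)\cdot\hat v|\le2|w'-\hat p|_{\hat p}+\theta\|z'-\hat v\|_\infty .\tag{5}$$

Otherwise take $\xi=\hat q$. The output is $\Phi_\tau(\xi;w,z)=\xi\cdot z$.

*KL.* List the support of $\hat p$ as $i_1,i_2,\dots$ in increasing order of $\hat v$. Let $k$ be the first index with $\sum_{j\le k}\hat p_{i_j}\ge e^{-\rho}$, and put $\tau=(i_1,\dots,i_k)$. Define

$$L_\tau(w,z)=z_{i_k}-z_{i_1}-e^\rho\sum_{j<k}w_{i_j}(z_{i_k}-z_{i_j}),$$

$$M(t;w,z)=\frac{\sum_iw_iz_ie^{-tz_i}}{\sum_iw_ie^{-tz_i}},\qquad \Psi(t;w,z)=-tM(t;w,z)-\log\sum_iw_ie^{-tz_i}.$$

Let $\hat t>0$ solve $\Psi(t;\hat p,\hat v)=\rho$. Let $t'$ be the complex solution of $\Psi(t;w',z')=\rho$ nearest to $\hat t$. Take

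$$\xi=\frac{M(t';w',z')-z'_{i_1}}{L_\tau(w',z')},$$

or $\xi=0$ if this is undefined or has modulus above 2. The output is $\Phi_\tau(\xi;w,z)=z_{i_1}+\xi L_\tau(w,z)$.

In all cases $\|\xi\|_\infty\le2$.

## 6 Theoretical Results

Small bias at the children does not imply small bias at the parent. We first identify a stronger property that one backup preserves, and then pass to the tree. Complete proofs are in the appendices.

### 6.1 Single-Node Perspective

**Definition 1 (Tracking).** For a random vector $Y\in\mathbb C^N$, a point $y$ and $R>0$, let

$$d_R(Y,y)=\sup_f|\mathbb Ef(Y)-f(y)|.$$

The supremum is over Borel $f:\mathbb C^N\to\mathbb C$ with $|f|\le1$ that are holomorphic on $\{x:\|x-y\|_\infty<R\}$. A sequence $Y_n$ *tracks* $y$ if for every $R>0$ there are $C,c>0$ with $d_R(Y_n,y)\le Ce^{-cn}$ for all $n$.

A pair $(w,z)$ is *compatible* with $p$ if $w$ sums to one and vanishes off the support of $p$. It is *$\eta$-close* to $(p,v)$ if, in addition, $|w-p|_p\le\eta$ and $\|z-v\|_\infty\le\eta$.

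**Lemma 1.** For every $p\in\Delta(I)$ and $v\in[0,1]^I$ there are $\eta\in(0,1/2]$ and $C$ such that the following hold, uniformly over pilots $\eta$-close to $(p,v)$.

(i) If the compatible pairs $(w,z)$ and $(w',z')$ are independent and track $(p,v)$, then the backup tracks $\sigma(p,v)$.

(ii) If both pairs are $\varepsilon$-close to $(p,v)$ with $\varepsilon\le\eta$, then the backup is within $C\varepsilon$ of $\sigma(p,v)$.

### 6.2 Tree-Level Convergence

**Theorem 1 (Explicit Concentration).** Let Assumption 1 hold, with ambiguity sets of transport or chi-squared type. For $\delta\in(0,1)$ put $\ell=H\log\Lambda+\log(1/\delta)$. There is an absolute constant $K\ge1$ such that, if $n\ge KH^2\Lambda^{H+1}\ell$, then with probability at least $1-\delta$,

$$|\widehat V_n(s_0)-\widetilde V(s_0)|\le K\sqrt{\frac{\Lambda\ell}{n}}\ \sum_{h=0}^{H-1}\bigl(\gamma\kappa\sqrt A\bigr)^h .$$

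For every $n$, the error is at most $4KH\sqrt{\Lambda^{H+1}\ell/n}$ with probability at least $1-\delta$.

**Theorem 2 (Exponential Convergence of Expected Payoff).** Let Assumption 1 hold, with ambiguity sets of any of the three types. There are $C,c>0$, depending on the instance, such that for all $n\ge1$,

$$\bigl|\mathbb E[\widehat V_n(s_0)]-\widetilde V(s_0)\bigr|\le Ce^{-cn}.$$

Moreover, for all $\varepsilon>0$,

$$\Pr\bigl(|\widehat V_n(s_0)-\widetilde V(s_0)|>\varepsilon\bigr)\le Ce^{-cn\varepsilon^2},\qquad \Pr\bigl(\hat a(s_0)\text{ is not optimal}\bigr)\le Ce^{-cn}.$$

The same tail bound holds for the errors of $\bar V$ and $\bar Q$ at every node.

**Remark 1.** The tail bound implies the polynomial concentration $O(n^{-\beta/2}\varepsilon^{-\beta})$ studied by Dam et al., for all $\beta>0$ at once. The average of $k$ independent runs has root mean squared error $O((kn)^{-1/2}+e^{-cn})$.

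### 6.3 Lower Bounds

**Theorem 3.** Consider any planner that uses $n$ trajectories from the root.

(i) Take chi-squared or KL ambiguity, or transport ambiguity with $0<\rho<c_{12}$. If the output is integrable, there is an instance satisfying Assumption 1, with $H=1$ and a unique optimal action, on which
$$\limsup_n\bigl|\mathbb E[\widehat V_n(s_0)]-\widetilde V(s_0)\bigr|^{1/n}>0 .$$

(ii) Allow arbitrary reward laws on the reward interval, with total variation radius $\rho\in(0,1)$. If the output is bounded by a constant, then for every $a>1/2$ there is an instance with $H=1$ whose bias is not $O(n^{-a})$.

(iii) For $0<p\le1/2$, put $\bar q=\max\{q_1:q\in\mathcal P((p,1-p))\}$ and $\kappa_0=\bar q/\sqrt p$. If $n\ge(A/p)^H$, there is an instance with $S=2$, $p_{\min}=p$ and $\kappa\le\kappa_0+1$ on which, with probability at least $1/4$,
$$|\widehat V_n(s_0)-\widetilde V(s_0)|\ge\frac{(\gamma\kappa_0\sqrt A)^H}{8\sqrt n}.$$

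**Remark 2.** If $\bar q=1$, then $\kappa=\kappa_0$. If also $\gamma^2\Lambda\ge2$, part (iii) matches the first bound of Theorem 1 up to a factor $O(\sqrt\ell/\gamma)$. For total variation with any radius in $(0,1)$ and $p\le(\gamma\rho/H)^2$, we have $\kappa_0\ge H/\gamma$, so $\kappa^H\le e\kappa_0^H$. The two bounds then match up to $O(\sqrt\ell/(\gamma\rho))$.

**Remark 3.** As in (1), the constants in Theorem 2 depend on the instance. Appendix D shows that this cannot be avoided, in line with the impossibility results of Hirano and Porter (2012) for non-differentiable functionals.

## 7 Conclusions

On every finite tree with finitely valued rewards, the expected root estimate of robust MCTS can converge exponentially fast while its fluctuations keep the optimal order $n^{-1/2}$. The guarantees become informative only at budgets exponential in the depth. Explicit constants for KL sets, and sharp constants outside the regimes of Remark 2, remain open.

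## A Useful technical results

Below, $K,K_0,K_1$ denote absolute constants.

**Lemma 2.** Let $p,p'\in\Delta(I)$, with $p'$ vanishing off the support of $p$, and let $v,v'\in[0,1]^I$. Then
$$|\sigma(p',v')-\sigma(p,v)|\le|p'-p|_p+\|v'-v\|_\infty .$$

*Proof.* The dependence on $v$ is immediate. Put $t=|p'-p|_p$. We may assume $0<t<1$. Then $p'\ge(1-t)p$, so $p'=(1-t)p+tu$ for some $u\in\Delta(I)$.

If $q\in\mathcal P(p)$, joint convexity gives $(1-t)q+tu\in\mathcal P(p')$. Hence $\sigma(p',v)\le\sigma(p,v)+t$. Since also $p\ge(1-t)p'$, the reverse bound follows in the same way. ∎

**Lemma 3.** Suppose $Y_n$ tracks $y$.

(a) For each $R>0$, $\Pr(\|Y_n-y\|_\infty\ge R)$ is exponentially small.

(b) Changing $Y_n$ on an event of exponentially small probability preserves tracking.

(c) If $g$ is Borel and holomorphic near $y$, then $g(Y_n)$ tracks $g(y)$.

(d) If $Y_n'$ is independent of $Y_n$ and tracks $y'$, then $(Y_n,Y_n')$ tracks $(y,y')$.

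(e) Let $\Phi$ be a polynomial, and let $\xi_n$ be independent of $Y_n$ with $\|\xi_n\|_\infty\le2$. If $\Phi(\xi_n,y)=x_0$ almost surely for a constant $x_0$, then $\Phi(\xi_n,Y_n)$ tracks $x_0$.

Each conclusion is uniform in any parameter in which the hypotheses are uniform.

*Proof.* For (a), take $f(x)=\mathbf 1\{\|x-y\|_\infty\ge R\}$. Part (b) holds because $|f|\le1$.

For (c), choose $R'$ so that $g$ maps the $R'$-polydisc at $y$ holomorphically into the $R$-polydisc at $g(y)$. Then $d_R(g(Y_n),g(y))\le d_{R'}(Y_n,y)$.

For (d), conditioning on $Y_n'$ gives
$$|\mathbb Ef(Y_n,Y_n')-\mathbb Ef(y,Y_n')|\le d_R(Y_n,y)+2\Pr(\|Y_n'-y'\|_\infty\ge R).$$
Also $|\mathbb Ef(y,Y_n')-f(y,y')|\le d_R(Y_n',y')$.

For (e), condition on $\xi_n$ and argue as in (c). One radius $R'$ works for all $\|\xi\|_\infty\le2$. ∎

**Lemma 4.** Let $W$ be the weighted mean of $m$ i.i.d. vectors $X_j\in[0,1]^N$ with mean $x$.

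(a) As a sequence in $m$, $W$ tracks $x$.

(b) If $x_i\le b\le1$ and $0<\varepsilon\le1$, then $\Pr(|W_i-x_i|>\varepsilon b)\le5e^{-mb\varepsilon^2/70}$.

*Proof.* (a) Put $Y_j=(1,X_j)$ and $y=(1,x)$. Let $G$ be an independent Gamma$(m+1,1)$ variable, and set $U=G^{-1}\sum_j\zeta_jY_j$. Since $W=(U_1,\dots,U_N)/U_0$, Lemma 3(c) reduces the claim to showing that $U$ tracks $y$.

Expand a product of $k\le m$ coordinates of $\sum_j\zeta_jY_j$. By (3), only the $m!/(m-k)!$ terms with distinct indices $j$ contribute to its mean. Also $\mathbb EG^{-k}=(m-k)!/m!$. Therefore
$$\mathbb ET(U)=T(y)\quad\text{for every polynomial $T$ of degree at most }m.\tag{6}$$

Next let $1\le k\le m/4$, and write
$$U_i-y_i=G^{-1}\Bigl[\sum_j(\zeta_jY_{j,i}-y_i)-y_i(G-m)\Bigr].$$
We have $\|G^{-1}\|_{L^{2k}}\le2/m$. The bracket has $L^{2k}$ norm $O(\sqrt{km})$, by Hoeffding's inequality for the sum and Bernstein's inequality for $G$. Cauchy–Schwarz gives $\|U_i-y_i\|_{L^k}\le K\sqrt{k/m}$.

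Let $f$ be as in Definition 1, let $T$ be its Taylor polynomial of degree $k-1$ at $y$, and put $t=\|U-y\|_\infty/R$. By Cauchy's estimate, the homogeneous Taylor term of degree $j$ has modulus at most $t^j$ at $U$. Thus $|f(U)-T(U)|$ is at most $2t^k$ if $t\le1/2$, and at most $1+\sum_{j<k}t^j$ otherwise. In both cases it is at most $3(2t)^k$. By (6),
$$d_R(U,y)\le3(N+1)\bigl(2K\sqrt{k/m}/R\bigr)^k .$$
Take $k=\lfloor m\min\{1/4,(R/(2eK))^2\}\rfloor$. Then $d_R(U,y)\le3(N+1)e^{-k}$, which also holds trivially if $k=0$.

(b) The variables $\zeta_j(X_{j,i}-x_i)$ are centered, have modulus at most 2, and have second absolute moment at most $4b$. Apply Bernstein's inequality to their real and imaginary parts. Their sum exceeds $\varepsilon bm/2$ in modulus with probability at most $4e^{-mb\varepsilon^2/70}$. By Hoeffding's inequality, $\operatorname{Re}\sum_j\zeta_j<m/2$ has probability at most $e^{-m/32}$. ∎

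## B Convergence of Robust-Split-MCTS at a single node

**Lemma 5.** For every $(p,v)$ there is $\eta\in(0,1/2]$ such that each pattern $\tau$ selected by an $\eta$-close pilot is of one of two kinds.

- **Regular.** There is a map $\xi_\tau$, holomorphic near $(p,v)$ and depending on the pilot only through $\tau$, with $\Phi_\tau(\xi_\tau(p,v);p,v)=\sigma(p,v)$. The backup uses $\xi=\xi_\tau(w',z')$ whenever the pilot and $(w',z')$ are $\eta$-close to $(p,v)$.
- **Singular.** $\Phi_\tau(\xi;p,v)=\sigma(p,v)$ for every coefficient $\xi$ that the backup can produce.

*Proof.* Call $\tau$ *admissible* if it is selected by a sequence of pilots converging to $(p,v)$. There are finitely many patterns, so for small $\eta$ only admissible ones occur. Fix one, and decrease $\eta$ as needed below. Since $\eta\le1/2$, the laws $\hat p$ and $p$ have the same support, and $\theta$ is bounded away from zero. Limits of $\sigma$ are justified by Lemma 2.

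**Transport.** Taking limits in $q_\tau(\hat p,\hat v)\cdot\hat v=\sigma(\hat p,\hat v)$ gives the same identity at $(p,v)$. To show that $\tau$ is regular with $\xi_\tau=q_\tau$, it remains to check (5). The first inequality holds by continuity.

The dual solution $(y,\lambda)$ of the basis satisfies $\lambda\ge0$ and $y_i\le\hat v_j+\lambda c_{ij}$, with equality when $\pi_{ij}$ is basic. Taking $j=i$ gives $y_i\le1$. Each row $i$ contains a basic variable, so $y_i\ge0$. The basic solution for $(w',\rho)$ has objective value $y\cdot w'-\lambda\rho$. Hence
$$|(q_\tau(w',z')-\hat q)\cdot\hat v|=|y\cdot(w'-\hat p)|\le|w'-\hat p|_{\hat p}.$$

**Chi-squared.** Wherever (4) is defined, direct expansion gives
$$\sum_{i\in\tau}q_\tau(w,z)_i=1,\qquad\sum_{i\in\tau}\frac{q_\tau(w,z)_i^2}{w_i}=1+\rho,\tag{7}$$
the second identity requiring $w_i\ne0$ on $\tau$.

Suppose $v$ is constant on $\tau$. Then $\sigma(p,v)=\lim\hat q\cdot\hat v$ equals that constant. Every possible $\xi$ is supported on $\tau$ and sums to one, so $\tau$ is singular.

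Suppose $v$ is not constant on $\tau$. Then neither is $\hat v$, for small $\eta$. By the choice of $\hat q$, the law $\hat p$ conditioned on the minimizers of $\hat v$ is infeasible. It has the least divergence among laws supported on those minimizers, so none of them is feasible.

The Karush–Kuhn–Tucker conditions therefore give $\lambda>0$ and $y\in\mathbb R$ with
$$g_i:=\frac{\hat q_i}{\hat p_i}=\frac{(y-\hat v_i)_+}{\lambda},\qquad\sum_i\hat p_ig_i^2=1+\rho .$$
With $P,\bar z,\Sigma$ evaluated at the pilot, it follows that
$$\lambda=P(y-\bar z),\qquad(1+\rho)P-1=\frac{\Sigma}{(y-\bar z)^2},\qquad \hat q=q_\tau(\hat p,\hat v).\tag{8}$$

If $\tau$ is the whole support, then $(1+\rho)P-1=\rho$. Otherwise $y\le1$, and (8) gives $(1+\rho)P-1\ge\Sigma$. Taking limits, both $\Sigma$ and $(1+\rho)P-1$ are positive at $(p,v)$. So $q_\tau$ is holomorphic near $(p,v)$, $\lambda$ stays bounded, and $q_\tau(p,v)\cdot v=\sigma(p,v)$.

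It remains to check (5) for $\xi=q_\tau(w',z')$. The first inequality again holds by continuity. For the second, sum the identity
$$\frac{\xi_i^2}{w_i'}=2g_i\xi_i-g_i^2w_i'+\frac{(\xi_i-g_iw_i')^2}{w_i'}$$
over $\tau$, and subtract the same identity for $(\hat q,\hat p)$. The left sides cancel by (7). Now use $\hat v_i=y-\lambda g_i$ on $\tau$, and the fact that $\xi-\hat q$ and $w'-\hat p$ both sum to zero. This gives
$$(\xi-\hat q)\cdot\hat v=-\frac\lambda2\sum_i(g_i^2-1)(w_i'-\hat p_i)+\frac\lambda2\sum_{i\in\tau}\frac{(\xi_i-g_iw_i')^2}{w_i'} .$$

The numbers $\lambda g_i$ have range at most 1 and $\hat p$-mean $\lambda$, so $\lambda|g_i-1|\le1$. Since $\sum_i\hat p_i(g_i+1)=2$, the first term has modulus at most $|w'-\hat p|_{\hat p}$.

Put $b=|w'-\hat p|_{\hat p}+\|z'-\hat v\|_\infty$. The map $q_\tau$ is locally Lipschitz and $\hat q_i=g_i\hat p_i$, so the second term is $O(b^2)=O(\eta)\,b$. Thus (5) holds for small $\eta$, and $\tau$ is regular.

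**KL.** We use the comparison between KL balls and conditional value-at-risk (Ahmadi-Javid, 2012). By admissibility, $v_{i_1}\le\dots\le v_{i_k}$ are the $k$ lowest values on the support of $p$, and
$$\sum_{j<k}p_{i_j}\le e^{-\rho}\le\sum_{j\le k}p_{i_j}.$$
Filling the lowest values first shows that
$$v_{i_1}+L_\tau(p,v)=\min\{q\cdot v:q\in\Delta(I),\ q\le e^\rho p\}.$$
Every such $q$ lies in $\mathcal P(p)$, so
$$0\le\sigma(p,v)-v_{i_1}\le L_\tau(p,v).\tag{9}$$
If $L_\tau(p,v)=0$, then $\tau$ is singular.

Otherwise the minimizers of $v$ have total mass $p_0<e^{-\rho}$. For $t>0$, let $q^t_i\propto p_ie^{-tv_i}$. Then $\Psi(t;p,v)=D(q^t,p)$ has derivative $t\operatorname{Var}_{q^t}(v)>0$ and increases from 0 to $-\log p_0>\rho$. So $\Psi=\rho$ has a unique positive root $t_*$, which is simple. For $q\in\mathcal P(p)$,
$$0\le D(q,q^{t_*})\le t_*(q-q^{t_*})\cdot v .$$
Hence $\sigma(p,v)=M(t_*;p,v)$.

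By the holomorphic implicit function theorem, some disc around $t_*$ contains exactly one root $t(w,z)$ for all $(w,z)$ near $(p,v)$. This root is holomorphic in $(w,z)$ and real for real arguments. For small $\eta$, both $\hat t=t(\hat p,\hat v)$ and $t(w',z')$ lie within a quarter of the disc's radius from $t_*$. Therefore $t'=t(w',z')$.

The quotient defining $\xi$ is thus holomorphic near $(p,v)$. By (9), its value at $(p,v)$ is $(\sigma(p,v)-v_{i_1})/L_\tau(p,v)\in[0,1]$. Its modulus is below 2 nearby, so $\tau$ is regular. ∎

**Proof of Lemma 1.** Suppose $\tau$ is regular. By Lemma 3(a), outside an event of exponentially small probability the backup equals $\Phi_\tau(\xi_\tau(w',z');w,z)$. This function is holomorphic near $(p,v,p,v)$, where its value is $\sigma(p,v)$. Lemma 3(b)–(d) gives (i), and local Lipschitz continuity gives (ii).

If $\tau$ is singular, (i) is Lemma 3(e). Part (ii) holds because $\Phi_\tau$ is a polynomial and $\xi$ is bounded.

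The constants depend on the pilot only through $\tau$, which takes finitely many values. ∎

## C Convergence of Robust-Split-MCTS in the tree

Attach to each reward, transition and rollout law two independent infinite i.i.d. sequences, one for the search and one for the evaluation. The $k$-th visit in a stage reads the $k$-th entry of its sequence. This does not change the law of the algorithm.

Let $\mu(s)$ be the probability that a trajectory with uniform actions visits $s$. At depth $h$ we have $\mu(s)\ge\Lambda^{-h}$.

**Lemma 6.** Let $\delta$ and $\ell$ be as in Theorem 1, and put $\epsilon(s)=K_0\sqrt{\ell/(n\mu(s))}$. For suitable $K_0,K_1$ and all $n\ge K_1\Lambda^H\ell$, the following hold together with probability at least $1-\delta$.

(a) Every $m(s,a)$ and $m(s)$ is between $1/2$ and $3/2$ times its mean.

(b) Every empirical or weighted law $x$ at an internal node $s$, with true law $p$, satisfies $|x-p|_p\le\sqrt\Lambda\,\epsilon(s)\le1/2$. Every empirical or weighted mean at a leaf $s$ has error at most $\epsilon(s)$.

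(c) No call lacks data or meets an unseen outcome.

*Proof.* The counts in (a) are binomial with means $n_0\mu(s)/A$ or $n_0\mu(s)$. These are at least $n_0\Lambda^{-H}$, so Chernoff's bound applies.

Under (a), each sample size at an internal node, multiplied by any positive outcome probability there, is at least $n_0\mu(s)/(2\Lambda)$. Each sample size at a leaf is at least $n_0\mu(s)/2$. Running means form a reverse martingale. By Doob's inequality, the Chernoff and Hoeffding bounds for sample size $m$ therefore hold simultaneously for all sizes at least $m$. This handles the search estimates in (b), whatever selection rule is used. When these bounds hold, the search has seen every possible reward and child.

Condition on such a search. The blocks used by $\mathrm{Eval}$ now occupy fixed positions in the evaluation sequences, so Lemma 4(b) handles the weighted estimates.

A depth-$h$ node reachable under $\hat a$ receives a binomial number of evaluation visits with mean $3n_0A^h\mu(s)$. Chernoff's bound controls the event that it receives less than half of this. The node is called $2^h$ times, so it needs $2^{h+1}m(s,\hat a(s))$ samples, or $2^Hm(s)$ at a leaf. By (a) and $A\ge2$, this is at most $\frac32n_0A^h\mu(s)$. This gives (c).

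We have used $O((2\Lambda)^H)=O(\Lambda^{2H})$ scalar bounds. Each fails with probability at most $5e^{-k\ell}\le5\delta\Lambda^{-kH}$, where $k\ge1$ can be made any fixed number by choosing $K_0$ and then $K_1$. A union bound completes the proof. ∎

**Proof of Theorem 1.** Work on the event of Lemma 6. For large $K$, the condition on $n$ gives $\sqrt\Lambda\,\epsilon(s)\le\sqrt{p_{\min}}/(2H)$ at every internal node.

Let $\alpha_h$ be the maximum of $|\bar V(s)-\widetilde V(s)|/\epsilon(s)$ over nodes at depth $h$. Let $\beta_h$ be the maximum of $|\mathrm{Eval}(s)-\bar V(s)|/\epsilon(s)$ over calls at depth $h$. Then $\alpha_H\le1$ and $\beta_H\le2$.

Fix $(s,a)$ at depth $h$ and write $p=p_{s,a}$. Child $i$ has $\epsilon(i)=\epsilon(s)\sqrt{A/p_i}$, so
$$|\sigma(p,\bar V)-\sigma(p,\widetilde V)|\le\max_{q\in\mathcal P(p)}\sum_iq_i|\bar V(i)-\widetilde V(i)|\le\kappa\sqrt A\,\alpha_{h+1}\epsilon(s).$$
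Together with Lemma 2, this gives
$$\alpha_h\le2\sqrt\Lambda+\gamma\kappa\sqrt A\,\alpha_{h+1}.\tag{10}$$

The coefficient used by a backup always satisfies (5), including when $\xi=\hat q$. Hence
$$|B-\sigma(\hat p,\hat v)|\le\sum_i\hat q_i|z_i-\hat v_i|+\theta\|z-\hat v\|_\infty+\theta\|z'-\hat v\|_\infty+2|w'-\hat p|_{\hat p}.\tag{11}$$
The last term is at most $8\sqrt\Lambda\,\epsilon(s)$. For the reward backup the other terms vanish.

For the transition backup, put $p_*=\min_ip_i$. Lemma 2, applied to $v_i=1-\sqrt{p_*/p_i}$, gives
$$\sum_i\frac{\hat q_i}{\sqrt{p_i}}\le\kappa+\frac{|\hat p-p|_p}{\sqrt{p_*}}\le\kappa+\frac1H .$$
Also $\theta\le\sqrt{3p_*/2}/H$, and both sup norms in (11) are at most $\beta_{h+1}\epsilon(s)\sqrt{A/p_*}$. Therefore
$$\beta_h\le16\sqrt\Lambda+\gamma\sqrt A\,(\kappa+4/H)\,\beta_{h+1}.\tag{12}$$

We have $(\kappa+4/H)^h\le e^4\kappa^h$ for $h\le H$, and $\gamma\kappa\sqrt A\le\sqrt\Lambda$. Unrolling (10) and (12) gives
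$$\alpha_0+\beta_0\le K\sqrt\Lambda\sum_{h<H}(\gamma\kappa\sqrt A)^h .$$
Since $\widetilde V(s_0)\in[0,1]$, the output satisfies
$$|\widehat V_n(s_0)-\widetilde V(s_0)|\le\min\{3,\ |Z-\widetilde V(s_0)|\}.\tag{13}$$
As $\epsilon(s_0)=K_0\sqrt{\ell/n}$, the first claim follows.

For the second claim, use $\sum_{h=1}^H\Lambda^{h/2}\le4\Lambda^{H/2}$ when $n\ge KH^2\Lambda^{H+1}\ell$. For smaller $n$, use the bound 3 in (13). ∎

**Proof of Theorem 2.** It suffices to treat large $n$. Choose $\eta$ for which Lemma 1 holds at all the finitely many pairs $(\nu_{s,a},r)$ and $(p_{s,a},\widetilde V)$. Take it smaller than half of every positive gap $\widetilde V(s)-\widetilde Q(s,a)$.

Call a search *good* if Lemma 6(a) holds, every pilot is $\eta$-close to its true pair, and $|\bar Q-\widetilde Q|\le\eta$ everywhere. After a good search, every $\hat a(s)$ is optimal.

On the event of Lemma 6, Lemma 2 bounds all pilot errors by $(2H+1)K_0\sqrt{\Lambda^H\ell/n}$. So there is $c_1>0$ such that this event implies a good search whenever $\ell\le c_1n$. Take $\ell=c_1n$. With probability at least $1-\Lambda^He^{-c_1n}$, the search is good and no call lacks data. This proves the claim about $\hat a(s_0)$.

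*Bias.* Condition on a good search. Let $Z^\circ$ be the root output when $\mathrm{Eval}$ reads its blocks directly from the infinite evaluation sequences, whether or not the trajectories have revealed them. We do not condition on the evaluation visit counts.

Every block has a fixed size of at least $n_0\Lambda^{-H}/2$. Distinct blocks use disjoint entries and independent weights. We show by backward induction on depth that each call at $s$ tracks $\widetilde V(s)$, uniformly over good searches.

At a leaf this is Lemma 4(a). At an internal node, the four weighted laws and all the child calls are mutually independent. They track their targets by Lemma 4(a) and the induction hypothesis. By Lemma 3(d) and Lemma 1(i), the two backups track $\sigma(\nu_{s,a},r)$ and $\sigma(p_{s,a},\widetilde V)$, where $a=\hat a(s)$. The two backups are independent, so Lemma 3(c) and (d) show that the call tracks $\widetilde Q(s,a)=\widetilde V(s)$.

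The function $f(x)=\frac12x\,\mathbf 1\{|x|\le2\}$ is bounded by 1 and holomorphic on the unit disc around $\widetilde V(s_0)$. Thus, given a good search, the mean of $2\operatorname{Re}f(Z^\circ)$ is within $Ce^{-cn}$ of $\widetilde V(s_0)$. This variable equals $\widehat V_n(s_0)$ unless the search is bad or a call lacks data. Those events have exponentially small probability, and both variables are bounded. The bias bound follows.

*Tails.* Let $\ell\le c_1n$ and work on the event of Lemma 6. Backward induction with Lemma 1(ii) shows that every call has error at most $C\sqrt{\ell/n}$. Here we decrease $c_1$ so that all inputs remain $\eta$-close. By (13),
$$\Pr\bigl(|\widehat V_n(s_0)-\widetilde V(s_0)|>C\sqrt{\ell/n}\bigr)\le\Lambda^He^{-\ell}\qquad(0<\ell\le c_1n),$$
the bound being trivial when $\ell\le H\log\Lambda$.

This gives the tail bound for $\varepsilon\le C\sqrt{c_1}$. The error never exceeds 3, so decreasing $c$ extends it to all $\varepsilon$. The same argument applies to $\bar V$ and $\bar Q$, using the bound on pilot errors above. ∎

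## D Proofs of the lower bounds

**Proof of Theorem 3(i).** Let all rewards be zero. Action 1 leads to a leaf with return 1 with probability $t\in(0,1)$, and otherwise to a leaf with return $1/2$. The other actions lead to return 0. The root value is
$$V(t)=\frac\gamma2\Bigl(1+\min\{q_1:q\in\mathcal P((t,1-t))\}\Bigr).$$
The divergence of $(0,1)$ from $(t,1-t)$ is $tc_{12}$, $t/(1-t)$ or $-\log(1-t)$, according to the type. So $V=\gamma/2$ for small $t$, and $V>\gamma/2$ for $t$ near 1.

The output depends on $t$ only through $n$ Bernoulli variables. Its mean $P_n(t)$ is therefore a polynomial of degree at most $n$.

Suppose $|P_n(t)-V(t)|^{1/n}\to0$ for every $t$. By Egorov's theorem, the convergence is uniform on a set $E$ of measure at least $1/2$. Then $\sup_E|P_{n+1}-P_n|^{1/n}\to0$.

We use two classical inequalities for a polynomial $T$ of degree $k$ (Borwein and Erdélyi, 1995). Remez's inequality gives $\sup_{[0,1]}|T|\le(4/|E|)^k\sup_E|T|$. Bernstein's growth bound gives, for each disc $\Omega\subset\mathbb C$, a constant $C_\Omega$ with $\sup_\Omega|T|\le C_\Omega^k\sup_{[0,1]}|T|$.

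Applied to $P_{n+1}-P_n$, they show that $P_n$ converges locally uniformly to an entire function. That function equals $V$ on $(0,1)$. But $V$ is constant on an interval without being constant, a contradiction. ∎

**Proof of Theorem 3(ii).** Rescale rewards to $[0,1]$. Give action 1 a reward density $g$, and set all other rewards and returns to zero. The adversary moves the top mass $\rho$ to zero, so the root value is
$$V(g)=\int_0^1\Bigl(\int_x^1g-\rho\Bigr)_+dx .$$

Suppose the bias is $O(n^{-a})$ for every $g$. The densities form a complete metric space under the $L^1$ distance, and for each $n$ the bias is continuous on it. By Baire's theorem, a single bound $Cn^{-a}$ holds for all $n$ on some ball.

Let $g$ be the center of the ball and $x_0$ a $(1-\rho)$-quantile of $g$. Let $g_0$ and $g_1$ be $g$ conditioned on $[0,x_0]$ and on $[x_1,1]$, with $x_1>x_0$ close to $x_0$. Then $g_t=(1-t)g_0+tg_1$ lies in the ball for $t$ near $\rho$.

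The function $\varphi(t)=V(g_t)$ is the sum of a convex function and $(x_1-x_0)(t-\rho)_+$. So its slope jumps by some $J>0$ at $\rho$. For $k\ge2$, its $k$-th forward difference with step $u$, starting at $\rho-(k-1)u$, is
$$\Delta_u^k\varphi=Ju+o(u)\qquad(u\downarrow0).\tag{14}$$

Let $P_n(t)$ be the mean output under $g_t$. Conditioning on the $n$ mixture labels shows that it is a polynomial with $|P_n(t)|\le C(|t|+|1-t|)^n$ for complex $t$. This is $O(1)$ when $\operatorname{Re}t$ is near $\rho$ and $|\operatorname{Im}t|\le n^{-1/2}$. Cauchy's estimate gives $P_n^{(k)}=O(n^{k/2})$ at real points near $\rho$. Hence
$$\Delta_u^k\varphi=O\bigl((u\sqrt n)^k\bigr)+O(n^{-a}).$$
Take $u=n^{-b}$ with $1/2<b<a$, and $k>b/(b-1/2)$. The right side is $o(u)$, contradicting (14). ∎

The same finite-difference argument applies to the total variation family in part (i), whose value has a corner at $t=\rho$. Thus no bounded estimate has bias $O(n^{-a})$ with $a>1/2$ uniformly over $t$ near $\rho$. This justifies Remark 3.

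**Proof of Theorem 3(iii).** Let all rewards be zero, and call the root *live*. From a live node, each action leads to a live child with probability $p$ and otherwise to a *safe* child. Safe nodes have deterministic transitions, and all leaves at or below them return 1. These instances have $\kappa=\kappa_0+(1-\bar q)/\sqrt{1-p}\le\kappa_0+1$.

The adversary always puts mass $\bar q$ on the live child. If $x$ is the largest mean among the $A^H$ live leaves, induction gives the root value $\gamma^H(1-\bar q^H(1-x))$.

In the first instance, every live leaf returns a Bernoulli$(1/2)$ sample. A trajectory reaches a live leaf with probability $p^H$, so some live leaf has at most $n/\Lambda^H$ expected visits. In the second instance, raise the mean of that leaf by $\varepsilon=\frac14\sqrt{\Lambda^H/n}\le\frac14$.

By the chain rule, the KL divergence between the two laws of the observations is at most
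$$\frac n{\Lambda^H}\cdot\frac12\log\frac1{1-4\varepsilon^2}\le\frac{4n\varepsilon^2}{\Lambda^H}=\frac14 .$$
By Pinsker's inequality, their total variation distance is below $1/2$.

The two root values differ by $(\gamma\bar q)^H\varepsilon=(\gamma\kappa_0\sqrt A)^H/(4\sqrt n)$. On one of the two instances, the error is therefore at least half this difference with probability at least $1/4$. ∎
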